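\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\tO}{\widetilde{O}}

\title{Policy Space Compression from a Linear Number of Episodes,\\
for Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy space compression replaces the policies of an environment by a few
representatives, before any reward is known. We determine, up to logarithmic
factors, how much interaction this takes at the worst-case optimal divergence.
In an unknown process with $S$ states and $A$ actions, $\tO(SA/\varepsilon)$
episodes suffice to find a mixture of $\tO(SA)$ deterministic policies that
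covers every policy within exponentiated R\'enyi divergence $\tO(SA)$, up to
probability mass $\varepsilon$. The number of episodes and the divergence
match our lower bounds. The guarantee needs no generative model, has no
lower-order term, and does not depend on the discount factor or on mixing
times, even through logarithms. As a consequence, $\tO(SA/\varepsilon^2)$
reward-free episodes suffice to solve any fixed task of value at most one that
is revealed afterwards, for every $\varepsilon\in(0,1]$. This is the sample
complexity of a contextual bandit. The main tool is a reusable holdout sample
at each state-action pair, which keeps optimism valid although the exploration
objective depends on the data.
\end{abstract}

\section{Introduction}

Reinforcement learning methods consume many samples, partly because they search
a very large space of policies. Much of that space is redundant. The
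trajectories of one policy carry information about all the policies that visit
similar states and actions, and importance sampling turns this into guarantees
for policy search \cite{papini,metelli}.

Mutti, Del Col and Restelli \cite{mutti} proposed to remove the redundancy in
advance. Given the transition model, they look for a few policies whose
state-action distributions cover all the others in R\'enyi divergence. Molaei,
Restelli, Metelli and Papini \cite{molaei} asked how many samples are needed
when the model is unknown. They bound the cost of estimating the distributions
of given policies, in terms of a spectral gap or of order
$S^2A/(1-\gamma)^2$ calls to a generative model. This leaves the main question
open. Can an agent that only runs episodes find a compression without learning
the model, and at no more than the cost of solving one task?

Research on exploration gives partial answers. Jin et al.\ \cite{jin} build a
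policy cover by solving a separate task for each state. In
\emph{reward-agnostic} exploration, the reward is fixed in advance but revealed
only after the data are collected. For $H$-step time-inhomogeneous processes,
Zhang, Ma and Singla \cite{zms} use $\tO(H^5SA/\varepsilon^2)$ episodes. Li et
al.\ \cite{li} reach the optimal $\tO(H^3SA/\varepsilon^2)$ for small
$\varepsilon$, and Ridel and Cohen \cite{ridel} reduce the additional term to
$\tO(H^4S^2A/\varepsilon)$. Bounds with no dependence on the horizon are known
for a single, known task in $H$-step time-homogeneous processes \cite{zjd}. The
bound of Zhou et al.\ \cite{zhou} is
$\tO(SA/\varepsilon^2+S^8A^3/\varepsilon)$.

We answer the question positively for discounted processes, and more generally
for all processes whose episodes terminate. A compression can be learned from
$\tO(SA/\varepsilon)$ episodes (Theorem~\ref{T:main}). With
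$\tO(SA/\varepsilon^2)$ episodes it supports the optimization of an unknown
reward (Theorem~\ref{T:reward}) and the evaluation of arbitrary policies
(Theorem~\ref{T:class}). Here $\tO$ hides only powers of
$\log(SA/(\varepsilon\delta))$, where $\delta$ is the failure probability.

The obstacle is that the agent explores by rewarding what it has rarely seen, so
its objective depends on its own samples. Uniform concentration handles this at
the price of a factor $S$. We instead test each plan against a second sample,
which influences the run through only polylogarithmically many bits per pair.
This is the holdout reuse principle of Dwork et al.\ \cite{dwork}, applied to
each pair separately. A failed test retires a training batch, and the order of
retirement lets us bound the total cost of failures despite cycles in the
dynamics. We also borrow optimistic initialization \cite{rmax}, monotone
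variance bonuses \cite{mvp}, the leave-one-out construction of \cite{aky}, the
union bound over doubling schedules of \cite{zcld}, and the idea of comparing a
visit count with the largest possible number of visits per episode \cite{zjd}.

Section~\ref{S:form} formulates the problem, and Section~\ref{S:range}
identifies the attainable thresholds. Section~\ref{S:plan} studies planning with
fixed sample sizes. Section~\ref{S:main} presents and analyzes the algorithm,
and Section~\ref{S:tasks} applies its output to downstream tasks.

\section{Preliminaries}

This section fixes the model and collects the elementary inequalities used
later.

\subsection{Controlled Markov Processes}

A controlled Markov process (CMP) has $S$ states, $A$ actions, an initial
distribution $\mu$, and a terminal symbol $\dagger$. Playing a pair $j=(s,a)$
produces an \emph{outcome}, a state or $\dagger$, with law $P_j$. An
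\emph{episode} $s_0,j_0,s_1,j_1,\dots$ starts from $s_0\sim\mu$ and ends at
$\dagger$. Policies may be randomized and history dependent. We assume only that
the expected length of an episode is bounded over policies and initial states.
The learner knows neither this bound, nor $P$, nor $\mu$.

Let $N^\pi(j)$ be the expected number of plays of $j$ in an episode of $\pi$.
Let $U_j\in[1,\infty)$ be the supremum of this number over all policies and all
initial states. The CMP is \emph{$\gamma$-discounted} if
$P_j(\dagger)=1-\gamma$ for all $j$. In that case $d^\pi=(1-\gamma)N^\pi$ is the
usual discounted state-action distribution.

For a distribution $p$ and a function $f$, we write $pf$, $\Var_p(f)$ and
$\sd_p(f)$ for the mean, variance and standard deviation, and we set
$\Var_j=\Var_{P_j}$. A function $f$ with values in $[0,1]$ is \emph{excessive}
if $f(\dagger)=0$ and $f(s)\ge P_jf$ for all $j=(s,a)$.

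\begin{lemma}\label{L:tel}
Let $f(\dagger)=0$. For every policy, initial state $s_0$, and stopping time
$\tau$ not exceeding the length of the episode,
\begin{align}
f(s_0)&=\E\sum_{t<\tau}\big(f(s_t)-P_{j_t}f\big)+\E f(s_\tau),\label{E:tel}\\
\E\sum_t\Var_{j_t}(f)&\le2\|f\|_\infty\,\E\sum_t\big|f(s_t)-P_{j_t}f\big|.
\label{E:var}
\end{align}
If $f$ is excessive, then $\E\sum_t\Var_{j_t}(f)\le2f(s_0)$, and
$f(s)-P_jf\le1/U_j$ for all $j=(s,a)$.
\end{lemma}

\begin{proof}
Equation \eqref{E:tel} is a telescoping sum. Applied to $f^2$ over the whole
episode, it gives
$\E\sum_t\Var_{j_t}(f)=\E\sum_t(f(s_t)^2-(P_{j_t}f)^2)-f(s_0)^2$, which implies
\eqref{E:var}. For excessive $f$, the terms $f(s_t)-P_{j_t}f$ are nonnegative
and have expected sum $f(s_0)\le1$. Both remaining claims follow.
\end{proof}

\subsection{R\'enyi Divergence}

The exponentiated $2$-R\'enyi divergence $D_2(d\|d')=\sum_jd(j)^2/d'(j)$ is the
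second moment of the importance weights. For every set $F$ of pairs,
\begin{equation}\label{E:renyi}
d(F)^2/d'(F)\le D_2(d\|d')\le\max_j d(j)/d'(j).
\end{equation}
Its smoothed version $D_2^\varepsilon(d\|d')$ is the infimum of $D_2(d''\|d')$
over distributions $d''$ within total variation $\varepsilon$ of $d$. We use the
convention $0/0=0$.

\subsection{Concentration Bounds}

Let $p$ be the empirical law of $n$ independent outcomes with law $P$, and let
$f$ take values in $[0,1]$. We call $p$ \emph{$t$-accurate at $f$} if
\[
|pf-Pf|\le\sd_P(f)\sqrt{t/n}+t/n
\quad\text{and}\quad
|\sd_p(f)-\sd_P(f)|\le\sqrt{t/n}.
\]
Define the pseudometric
$\Delta_f(p,p')=|pf-p'f|+|\Var_p(f)-\Var_{p'}(f)|$. If $p$ is $t$-accurate at
$f$, then for every $\alpha\in(0,1]$,
\begin{equation}\label{E:offset}
\Delta_f(p,P)\le3\,\sd_P(f)\sqrt{t/n}+2t/n\le\alpha\Var_P(f)+\frac{5t}{\alpha n}.
\end{equation}

\begin{lemma}\label{L:acc}
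For fixed $f$, the law $p$ is $t$-accurate at $f$ with probability at least
$1-4e^{-t/32}$. For any $L>0$, with probability at least $1-4Se^{-L}$ it is
$64SL$-accurate at all $f$ simultaneously.
\end{lemma}

\begin{proof}
Suppose that both $g=f-Pf$ and $g=(f-Pf)^2$ satisfy
\begin{equation}\label{E:bern}
|pg-Pg|\le\sd_P(f)\sqrt{2u/n}+u/n.
\end{equation}
Since $\Var_p(f)=p(f-Pf)^2-(pf-Pf)^2$, we get
$|\Var_p(f)-\Var_P(f)|\le x\,\sd_P(f)+x^2$ with $x=\sqrt{8u/n}$. Hence
$|\sd_p(f)-\sd_P(f)|\le2x$, and $p$ is $32u$-accurate at $f$. Bernstein's
inequality gives \eqref{E:bern} for each $g$ with probability $1-2e^{-u}$, which
proves the first claim.

With probability $1-4Se^{-L}$, it also gives
$|p(y)-P(y)|\le\sqrt{2P(y)L/n}+L/n$ for all of the at most $2S$ outcomes $y$. By
Cauchy--Schwarz, \eqref{E:bern} then holds for all $f$ with $u=2SL$.
\end{proof}

\begin{lemma}\label{L:mart}
Let $Z_k\in[0,1]$ be adapted, with conditional means $z_k$. With probability at
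least $1-2e^{-L}$, all partial sums satisfy $\sum Z_k\le2\sum z_k+L$ and
$\sum z_k\le2\sum Z_k+2L$.
\end{lemma}

\begin{proof}
Apply Ville's maximal inequality to the nonnegative supermartingales
$\exp\sum(Z_k-2z_k)$ and $\exp\sum(z_k/2-Z_k)$.
\end{proof}

\section{Problem Formulation}\label{S:form}

A \emph{mixture} $\nu$ draws one of finitely many representative policies at the
start of an episode and follows it. In a discounted CMP, we call $\nu$ a
\emph{$(\sigma,\varepsilon)$-compression} if
\[
\sup_\pi D_2^\varepsilon(d^\pi\|d^\nu)\le\sigma .
\]
The supremum is over all policies, so every parametric class is covered. The
definition in \cite{mutti,molaei} uses the unsmoothed divergence to the nearest
representative. We use the divergence to the mixture, which is the quantity that
controls multiple importance sampling in \cite{mutti}. The smoothing allows the
learner to miss events of probability $\varepsilon$.

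The learner runs episodes without observing rewards, and must return a
compression with probability $1-\delta$. We count episodes. As in \cite{molaei},
we leave computation to an oracle, which here solves the Bellman-type equation
\eqref{E:plan} below.

For $\varepsilon,\delta\in(0,1/2]$ and a large absolute constant $C_0$, set
\begin{equation}\label{E:par}
L=\Big\lceil C_0\log\frac{2SA}{\varepsilon\delta}\Big\rceil,
\qquad
K=\Big\lceil\frac{C_0SAL^5}{\varepsilon}\Big\rceil .
\end{equation}
Constants hidden by $O(\cdot)$ do not depend on $C_0$. Taking $C_0$ large makes
$L$ exceed any given constant. It also makes any given polynomial in
$S,A,K,L,1/\varepsilon,1/\delta$ smaller than $e^{L/2}$. An event is
\emph{likely} if it fails with probability at most such a polynomial times
$e^{-L}$. Polynomially many likely events hold together with probability at
least $1-\delta$.

\section{Range of the Threshold}\label{S:range}

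We first ask which values of $\sigma$ a learner can aim for. Throughout this
section, $S\ge36$, $A\ge2$ and $\varepsilon\le1/8$.

\subsection{Large Thresholds}

Thresholds $\sigma\ge SA$ are set aside in \cite{molaei}, because the uniform
distribution attains them. However, there may be no policy that induces the
uniform distribution. Even exponentially large thresholds have a cost.

\begin{proposition}\label{P:lock}
Let $\gamma\ge1-1/(2S)$ and
$\sigma\le\varepsilon A^{\lfloor S/2\rfloor-1}/8$. A learner that returns a
$(\sigma,\varepsilon)$-compression with probability at least $1/2$ in every
$\gamma$-discounted CMP needs $\Omega(SA/\varepsilon)$ episodes.
\end{proposition}

\begin{proof}
Take a chain of $h=S-2$ states that leads to an absorbing goal. In each chain
state, one uniformly random action advances, and the others lead to an absorbing
sink. An episode starts at the head of the chain with probability
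$8\varepsilon$, and in the sink otherwise. Since $\gamma^h\ge1/2$, some policy
gives the goal mass at least $4\varepsilon$. Let $w$ be the probability that the
output $\nu$, started in the chain and not terminated, plays all $h$ correct
actions. By \eqref{E:renyi}, a compression must have
$(3\varepsilon)^2/(8\varepsilon w)\le\sigma$, so $w\ge\varepsilon/\sigma$.

Let $h_1=\lceil h/2\rceil\ge17$. At each chain state, count the distinct wrong
actions tried before the correct one, extending the run if necessary. These
counts are independent and uniform on $\{0,\dots,A-1\}$. By Hoeffding's
inequality, the first $h_1$ counts sum to more than $h_1(A-1)/4$, except with
probability $e^{-h_1/8}\le1/8$. Each episode tries at most one wrong action. If
the learner uses at most $h_1(A-1)/(256\varepsilon)$ episodes, then with
probability at least $7/8$ at most $h_1(A-1)/4$ of them start in the chain.

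Thus, with probability at least $3/4$, the last $\lfloor h/2\rfloor$ chain
states are never seen. Conditionally on this event, $w$ has mean at most
$A^{-\lfloor h/2\rfloor}$, so $w\ge\varepsilon/\sigma$ has probability at most
$1/8$. The learner succeeds with probability at most $3/8$.
\end{proof}

\subsection{Small Thresholds}

\begin{proposition}\label{P:small}
Let $\gamma$ be sufficiently close to one.
\begin{enumerate}
\item[(a)] In some CMP, every $(\sigma,\varepsilon)$-compression has
$\sigma=\Omega(SA)$.
\item[(b)] There is an absolute constant $c>0$ with the following property. For
each integer $16\le b\le S/2$ and each learner using at most $cSA\sqrt b$
episodes, some CMP has an $(O(A),\varepsilon)$-compression, while the learner's
output requires $\sigma=\Omega(SA/b)$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start at the root of a deterministic complete binary tree with at most $S/2$
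nodes and at least $S/8$ leaves. Call its $m\ge SA/8$ leaf-action pairs
\emph{arms}. For (a), make the leaves absorbing. Some arm has mass at most $1/m$
under $d^\nu$, and some policy gives it mass at least $1/2$. Apply
\eqref{E:renyi}.

For (b), let every arm lead to a uniform element of a set $G$ of
$\lfloor S/2\rfloor$ absorbing states. Call this the null model. Now change one
uniformly random arm so that it leads uniformly into a uniformly random set
$B\subseteq G$ of size $b$. Mix this arm equally with an ordinary one, and act
uniformly in $G$. This is an $(O(A),\varepsilon)$-compression, because the tree
has mass at most $\varepsilon$.

Put $q=\lfloor\sqrt b/4\rfloor$. Averaged over $B$, the first $q$ outcomes of
the special arm are within total variation $q^2/b\le1/16$ of their null law.
Indeed, both laws are within $q^2/(2b)$ of sampling from $G$ without
replacement. In the null model, a random arm is played more than $q$ times with
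probability at most $1/10$, if $c$ is small. It has weight above $10/m$ in $\nu$
with probability at most $1/10$. By coupling, with probability at least $1/2$ we
have $d^\nu(B)\le10/m+b/|G|=O(b/S)$. Choose the least covered action at each
state of $B$. These pairs have mass $O(b/(SA))$ under $d^\nu$, and some policy
gives them mass at least $1/2$. Apply \eqref{E:renyi} again.
\end{proof}

So $\sigma$ of order $SA$ is the best uniform threshold. Moreover, $\tO(SA)$
episodes cannot approximate the best threshold of every instance within a factor
$S^{0.99}$. We therefore aim at $\sigma=\tO(SA)$ with $\tO(SA/\varepsilon)$
episodes.

\section{Analysis with Fixed Sample Sizes}\label{S:plan}

Give each pair $j$ a \emph{size} $n_j$. If $n_j=0$, we call the pair
\emph{open}. Otherwise it has a batch of $n_j$ outcomes, with empirical law
$p_j$. A positive size is \emph{admissible} for $j$ if it is a power of two in
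$[U_j/2,\,e^LU_j]$. Each pair has at most $2L$ admissible sizes, however large
$U_j$ is.

Given numbers $c_j\ge0$ and $\lambda\in[\varepsilon/8,1/8]$, the \emph{planner}
returns the least nonnegative solution of
\begin{equation}\label{E:plan}
V(\dagger)=0,\quad V(s)=\max_aQ(s,a),\quad
Q(j)=\begin{cases}
1&\text{if }n_j=0,\\
\min\{1,\;c_j+p_jV+\lambda\Var_{p_j}(V)\}&\text{if }n_j>0.
\end{cases}
\end{equation}
It also returns the greedy policy, with ties broken in a fixed order. On
$[0,1]$-valued functions, the map $f\mapsto pf+\lambda\Var_p(f)$ has partial
derivatives $p(y)(1+2\lambda(f(y)-pf))$. These are nonnegative and sum to one.
Thus \eqref{E:plan} reads $V=\mathcal TV$, where $\mathcal T$ is monotone and
nonexpansive in the supremum norm. Iteration from zero converges to the least
solution.

The solution depends on the batch at $j$, but only through the number $Q(j)$. A
direct discretization of this number, as in \cite{aky}, would cost a logarithm
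of the episode length. The next lemma avoids that cost. Call a batch
\emph{regular} if it is $64SL$-accurate at all functions. By Lemma~\ref{L:acc},
this is likely.

\begin{lemma}\label{L:loo}
Fix $\lambda$, the numbers $c_j$, and sizes that are zero or admissible. Let the
batches be independent. For each pair $j$ with $n_j>0$ and each $t\ge4$, there
is an event $\mathcal B_j(t)$, determined by these batches, such that:
\begin{enumerate}
\item[(i)] given all the batches except that of $j$, its probability is at most
$e^{6L-t/128}$;
\item[(ii)] if it does not occur and all the batches are regular, then $p_j$ is
$t$-accurate at $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q\in[0,1]$, let $\mathcal T^q$ be $\mathcal T$ with $Q(j)$ replaced by $q$,
and let $V^q$ be its least fixed point. This function does not depend on the
batch of $j$. Iteration from zero shows that
$\|V^q-V^{q'}\|_\infty\le|q-q'|$. For $q=Q(j)$ we have $V^q=V$. Indeed, $V$ is a
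fixed point of $\mathcal T^q$, so $V^q\le V$. Therefore
$\mathcal TV^q\le\mathcal T^qV^q=V^q$, which gives $V\le V^q$.

Call a $[0,1]$-valued $f$ \emph{tame} if $f(\dagger)=0$ and
$P_if\le f(s)+e^L/U_i$ for all pairs $i=(s,a)$. Put $\eta=e^{-5L}$, and split
$[0,1]$ into at most $e^{5L}+1$ intervals of length at most $\eta$. From each
interval select one $q$ with $V^q$ tame, if there is one. Let $\mathcal B_j(t)$
be the event that $p_j$ fails to be $(t/4)$-accurate at some selected $V^q$. The
selection does not use the batch of $j$, so (i) follows from Lemma~\ref{L:acc}.

For (ii), put $T=64SL$. Regularity and \eqref{E:offset} with $\alpha=\lambda$
give, whenever $n_i>0$,
\[
p_iV+\lambda\Var_{p_i}(V)\ge P_iV-\frac{5T}{\lambda n_i}\ge P_iV-\frac{e^L}{U_i}.
\]
So $V$ is tame, and some selected $f$ satisfies $\|V-f\|_\infty\le\eta$. Write
$D=V-f$ and $n=n_j$. By \eqref{E:tel}, every tame $g$ satisfies
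$\E\sum_u|g(s_u)-P_{j_u}g|\le1+2SAe^L$, for every policy and initial state.
Applying \eqref{E:var} to $D$ and taking the supremum gives
\[
U_j\Var_j(D)\le4\eta(1+2SAe^L)\le e^{-3L}.
\]
Since $n\le e^LU_j$, we get $\sd_{P_j}(D)\le e^{-L}/\sqrt n$. Regularity at the
function $(D+\eta)/(2\eta)$ now yields
\[
|p_jD-P_jD|\le\frac{\sqrt Te^{-L}+2\eta T}{n}\le\frac1n,
\qquad
\sd_{p_j}(D)+\sd_{P_j}(D)\le\frac{2e^{-L}+2\eta\sqrt T}{\sqrt n}\le\frac1{\sqrt n}.
\]
Standard deviation is a seminorm and $t/4\ge1$. Hence $(t/4)$-accuracy at $f$
implies $t$-accuracy at $f+D=V$.
\end{proof}

\section{Analysis using a Reusable Holdout}\label{S:main}

We now let the sizes depend on the data.

\subsection{The Algorithm}

Each pair keeps a \emph{main list} and an \emph{audit list} of outcomes. It also
has a size $n_j$ and a \emph{level} $\ell_j$, both initially zero. Its
\emph{tolerance} is $E_j=2^{\ell_j}L^3$. When $n_j=n>0$, it uses two batches:
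\begin{itemize}
\item the \emph{training batch}, with law $p_j$, consists of entries
$(L+\ell_j)n+1,\dots,(L+\ell_j+1)n$ of the main list;
\item the \emph{audit batch}, with law $p_j'$, consists of entries
$n+1,\dots,2n$ of the audit list.
\end{itemize}
Positive sizes will be powers of two and levels will be less than $L$, so
distinct batches are disjoint. For $k=1,\dots,K$, the algorithm performs the
following steps.
\begin{enumerate}
\item \textbf{Plan.} Solve \eqref{E:plan} with $\lambda=1/8$ and
$c_j=3E_j/n_j$.
\item \textbf{Test.} For each pair with $n_j>0$, check that
\[
\Delta_V(p_j,p_j')\le\Var_{p_j'}(V)/25+E_j/n_j .
\]
If some pair fails, raise the level of the first such pair by one and return to
step 1. Otherwise call the solution $V_k$ and its greedy policy $\pi_k$.
\item \textbf{Play.} Run one main episode and one audit episode of $\pi_k$.
Append their outcomes to the main and audit lists, respectively.
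\item \textbf{Update, using the main episode only.} Let $X_k(j)$ be the number
of plays of $j$, and put $Z_k(j,n)=\min\{X_k(j),n\}/n$. A power of two $n\ge1$
is \emph{earned} by $j$ once $\sum_{k'\le k}Z_{k'}(j,n)\ge8L$. Each open pair
receives the \emph{charge}
\[
Y_k(j)=\min\Big\{1,\sum_{t:\,j_t=j}\big(1-V_k(s_{t+1})\big)\Big\},
\]
and the other pairs have $Y_k(j)=0$. For every pair whose total charge is at
least $73L$, set $n_j$ to its largest earned size. Reset $\ell_j$ to zero
whenever $n_j$ changes.
\end{enumerate}
The output is the uniform mixture $\nu$ of $\pi_1,\dots,\pi_K$, together with
the final sizes.

Step 4 is well defined because $Y_k(j)\le Z_k(j,1)$. An earned size $n$ comes
with at least $8Ln$ entries in the main list, so training batches are always
available. The algorithm aborts if a level reaches $L$ or if an audit batch is
unavailable.

In the analysis, all lists are drawn in advance as independent infinite i.i.d.\
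sequences, and episodes reveal their entries in order. We call the run
\emph{admissible so far} if all positive sizes assigned so far are admissible.

\subsection{Validity of the Tests}

\begin{lemma}\label{L:audit}
It is likely that every audit batch of admissible size is $(L^3/5000)$-accurate
at every $V$ on which it is tested.
\end{lemma}

\begin{proof}
Fix $j$ and an admissible $n$. Condition on the main lists, the initial states
of the main episodes, and all audit entries outside this batch. Call each
execution of steps 1--2 a round. There are at most $K(1+SAL)\le e^L$ rounds.

For a set $I$ of at most $L$ rounds, simulate the algorithm with two changes.
Skip the audit episodes, and read the other audit batches directly from their
lists. While $n_j=n$, declare that $j$ fails exactly in the rounds of $I$. This
simulation never reads the fixed batch. Over all $I$, it produces at most
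$e^{3L^2}$ functions $V$.

Audit episodes affect neither sizes nor charges. Hence, if $I$ is the set of
rounds in which the real run raises $\ell_j$ while $n_j=n$, the simulation
produces every $V$ of the real run. By Lemma~\ref{L:acc}, the failure
probability is at most $4\exp(3L^2-L^3/160000)\le e^{-L}$. There are at most
$2SAL$ choices of $(j,n)$.
\end{proof}

\begin{lemma}\label{L:test}
On the event of Lemma~\ref{L:audit}, the following hold while the run is
admissible so far. If $j$ fails a test, then $p_j$ is not $(E_j/400)$-accurate
at the tested $V$. Each $V_k$ is excessive, and its $Q$-values at pairs with
$n_j>0$ satisfy
\begin{equation}\label{E:sand}
\min\Big\{1,\,P_jV_k+\frac{L^3}{n_j}\Big\}\le Q(j)
\le P_jV_k+\frac3{16}\Var_j(V_k)+\frac{5E_j}{n_j}.
\end{equation}
\end{lemma}

\begin{proof}
Write $v=\Var_j(V)$ and $x=E_j/n_j$. By \eqref{E:offset},
$\Delta_V(p_j',P_j)\le v/100+x/10$. This also bounds $|\Var_{p_j'}(V)-v|$. The
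triangle inequality gives
\[
\Delta_V(p_j,P_j)>v/40+x/2\ \text{ after a failure},
\qquad
\Delta_V(p_j,P_j)\le v/16+2x\ \text{ after a pass}.
\]
The first inequality rules out $(E_j/400)$-accuracy, by \eqref{E:offset} with
$\alpha=1/40$. The second puts $3x+p_jV+\Var_{p_j}(V)/8$ between $P_jV+x$ and
$P_jV+3v/16+5x$, which proves \eqref{E:sand}. Open pairs have $Q(j)=1$, so $V_k$
is excessive.
\end{proof}

\subsection{The Total Tolerance}

Training batches do influence the run, and some tolerances may become large.
Their sum nevertheless stays small. Let $\bar E(j,n)$ be the largest tolerance
that $j$ has had while its size was $n$, or zero if it never had that size.

\begin{lemma}\label{L:tol}
It is likely that $\sum_{j,n}\bar E(j,n)\le3SAL^4$ while the run is admissible
so far.
\end{lemma}

\begin{proof}
A \emph{record} is a sequence of changes, starting from the initial sizes and
levels. Each change either raises one level, up to $L$, or increases one size to
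an admissible value and resets its level. A record has at most $4SAL^2$ changes,
and each has at most $SA(2L+1)$ possibilities. So there are at most $e^{4SAL^3}$
records.

Fix a record with $m$ raises. For its $u$-th raise, consider the sizes and
levels just before that raise. Let $E^{(u)}$ be the tolerance of the raised pair
$j$, let $\beta_u$ be its training batch, and let $\mathcal B^{(u)}$ be the
event $\mathcal B_j(E^{(u)}/400)$ of Lemma~\ref{L:loo}. Since $E^{(u)}\ge L^3$,
the probability of $\mathcal B^{(u)}$ given all batches except $\beta_u$ is at
most $\exp(-10^{-5}E^{(u)})$.

The batch $\beta_u$ is never used after the $u$-th raise. Therefore
$\mathcal B^{(u+1)},\dots,\mathcal B^{(m)}$ do not depend on it. Integrating out
$\beta_1$, then $\beta_2$, and so on, gives
\[
\Pr\big(\mathcal B^{(1)}\cap\dots\cap\mathcal B^{(m)}\big)
\le\exp\Big(-10^{-5}\sum_uE^{(u)}\Big).
\]
By a union bound, it is likely that every record whose events all occur has
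$\sum_uE^{(u)}\le5\cdot10^5SAL^3$.

It is also likely that all training batches of admissible size are regular.
Lemmas~\ref{L:test} and~\ref{L:loo}(ii) then show that all the events of the
actual record occur, where simultaneous changes of size are listed in any order.
The $u$-th raise increases a tolerance by $E^{(u)}$, and the initial tolerances
sum to at most $2SAL\cdot L^3$. The claim follows because $L$ is large.
\end{proof}

\subsection{Admissibility and Progress}

Let $z_k(j,n)$ and $y_k(j)$ be the means of $Z_k(j,n)$ and $Y_k(j)$, given
everything observed before step 3. The analogue $Z_k'(j,n)$ for the audit
episode also has mean $z_k(j,n)$. From now on we assume the likely events above.
We also assume the conclusions of Lemma~\ref{L:mart}, for all $j$ and all
admissible $n$, for the sequences
\[
Y_k(j),\qquad Z_k(j,n),\qquad Z_k'(j,n),\qquad
Z_k(j,n)\mathbf 1\{n_j=n\text{ in episode }k\}.
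\]
Finally, we assume that $\sum_kX_k(j)\le e^LU_j$ for all $j$, which is likely by
Markov's inequality.

\begin{lemma}\label{L:adm}
All positive sizes are admissible, and the algorithm does not abort. Whenever a
size $n$ is assigned to $j$, the iterations so far satisfy
\begin{equation}\label{E:earn}
\sum_kz_k(j,n)\ge3L .
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction along the run, so assume that it is admissible so far. Let
$n^\circ$ be the largest power of two not exceeding $U_j$. While $j=(s,a)$ is
open, $V_k(s)=1$. Lemmas~\ref{L:test} and~\ref{L:tel} then give
$1-P_jV_k\le1/U_j\le1/n^\circ$. The charge $Y_k(j)$ is at most the sum of
$1-V_k(s_{t+1})$ over the first $n^\circ$ plays of $j$, plus
$\mathbf 1\{X_k(j)\ge n^\circ\}$. Each part has mean at most $z_k(j,n^\circ)$,
so $y_k(j)\le2z_k(j,n^\circ)$.

When the total charge reaches $73L$, Lemma~\ref{L:mart} gives in turn
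\[
\sum y_k(j)\ge36L,\qquad\sum z_k(j,n^\circ)\ge18L,\qquad\sum Z_k(j,n^\circ)\ge8L.
\]
So $n^\circ$ is earned, and every size assigned to $j$ is at least $U_j/2$. Each
such size is at most $\sum_kX_k(j)\le e^LU_j$, hence admissible.

For an earned admissible size, Lemma~\ref{L:mart} gives \eqref{E:earn}, and then
$\sum Z_k'(j,n)\ge L/2\ge2$. Thus the audit list has at least $2n$ entries. No
level reaches $L$, because $2^L>3SAL^4$ would contradict Lemma~\ref{L:tol}.
\end{proof}

\begin{lemma}\label{L:sum}
$\sum_{k=1}^K\mu V_k=O(SAL^5)$.
\end{lemma}

\begin{proof}
In main episode $k$, let $\tau$ be the first time at which one of the following
happens: the episode ends; a pair with $n_j>0$ has been played $n_j$ times; or
the sum defining the charge of an open pair reaches one. Then
\[
\E V_k(s_\tau)\le\sum_jy_k(j)+\sum_{j:\,n_j>0}z_k(j,n_j).
\]
Apply \eqref{E:tel} to $V_k$. An open pair contributes at most $2y_k(j)$ to the
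sum over $t<\tau$, because its untruncated charge up to $\tau$ is at most
$2Y_k(j)$. For the other pairs, use $V_k(s_t)=Q(j_t)$ and \eqref{E:sand}. By
Lemma~\ref{L:tel}, the variance terms contribute at most $\frac38\mu V_k$. Hence
\[
\tfrac58\,\mu V_k\le3\sum_jy_k(j)+6\sum_{j:\,n_j>0}E_j\,z_k(j,n_j).
\]

The total charge of a pair is at most $73L+1$, so $\sum_ky_k(j)=O(L)$. While
$n_j=n$, the size $2n$ is not yet earned. Since $Z_k(j,n)\le2Z_k(j,2n)$, the sum
of $Z_k(j,n)$ over the episodes with $n_j=n$ is at most $16L+1$. The
corresponding sum of $z_k(j,n)$ is therefore $O(L)$. Summing over $k$ gives
$O(SAL)+O(L)\sum_{j,n}\bar E(j,n)$, and Lemma~\ref{L:tol} completes the proof.
\end{proof}

\subsection{Number of Samples for Compression}

Given the sizes, define the following \emph{cut rule}. Whenever a policy selects
a pair $j$, stop the episode before playing it, with probability
$\kappa_j=L^3/(n_j+L^3)$. Let $\widetilde N^\pi(j)$ be the expected number of
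plays of $j$ under the cut rule of the final sizes.

\begin{theorem}\label{T:main}
Let $L$ and $K$ be as in \eqref{E:par}. In every terminating CMP, with
probability at least $1-\delta$, the algorithm uses $2K=\tO(SA/\varepsilon)$
episodes and returns a mixture $\nu$ of $O(SAL^2)$ distinct deterministic
stationary policies such that, simultaneously for all policies $\pi$,
\[
\Pr{}^{\pi}(\mathrm{cut})\le\varepsilon
\qquad\text{and}\qquad
\sum_j\frac{\widetilde N^\pi(j)}{N^\nu(j)}\le C_0SAL .
\]
If the CMP is $\gamma$-discounted, for any $\gamma<1$, then $\nu$ is a
$(2C_0SAL,\varepsilon)$-compression.
\end{theorem}

\begin{proof}
The policy changes only when some pair moves to a new training batch, and there
are at most $2SAL^2$ training batches of admissible size.

Consider the cut rule of the sizes used in episode $k$. By \eqref{E:sand},
$V_k(s)\ge\kappa_j+(1-\kappa_j)P_jV_k$ for every $j=(s,a)$ with $n_j>0$. This
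also holds for open pairs, where both sides equal one. So under any policy, the
process $V_k(s_t)$, set to one after a cut, is a supermartingale. The
probability of a cut is thus at most $\mu V_k$. Sizes never decrease, so the
final rule cuts no more often. By Lemma~\ref{L:sum} and the choice of $K$,
\[
\Pr{}^\pi(\mathrm{cut})\le\min_k\mu V_k\le\varepsilon .
\]
If $n_j>0$, the probability of a cut at $j$ equals
$\widetilde N^\pi(j)\kappa_j/(1-\kappa_j)$. Therefore
\begin{equation}\label{E:cover}
\sum_{j:\,n_j>0}\frac{L^3\,\widetilde N^\pi(j)}{n_j}\le\varepsilon .
\end{equation}
Open pairs have $\widetilde N^\pi(j)=0$. For the others, \eqref{E:earn} gives
$N^\nu(j)\ge3Ln_j/K$. The sum in the theorem is thus at most
$K\varepsilon/(3L^4)\le C_0SAL$.

In the discounted case, a cut removes $1/(1-\gamma)$ plays in expectation. Hence
$(1-\gamma)\widetilde N^\pi\le d^\pi$ has mass at least $1-\varepsilon\ge1/2$.
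Its normalization is within total variation $\varepsilon$ of $d^\pi$, and its
ratio to $d^\nu$ is at most $2C_0SAL$. Apply \eqref{E:renyi}.
\end{proof}

By Proposition~\ref{P:small}(a), the threshold is optimal up to one logarithm.
By Proposition~\ref{P:lock}, the number of episodes is optimal up to logarithms,
unless $\varepsilon$ or $\delta$ is exponentially small in $S$.

\section{Analysis of Downstream Tasks}\label{S:tasks}

Condition on a successful run. A \emph{dataset} consists of $K$ new episodes of
$\nu$, whose outcomes we regard as revealed from new i.i.d.\ lists. By
\eqref{E:earn} and Lemma~\ref{L:mart}, it is likely that a dataset contains at
least $n_j$ outcomes of every pair $j$. The sizes are now fixed, and the first
$n_j$ entries of the new lists form independent batches.

\subsection{Number of Samples with Unknown Reward}

A \emph{task} is a reward function $r\ge0$ on pairs whose optimal expected total
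reward $V_r^*(s)$ is at most one for every $s$. Let $J_r(\pi)$ be the expected
total reward of $\pi$ from $\mu$.

\begin{theorem}\label{T:reward}
Let $\mathcal R$ be a fixed finite set of tasks, of which the learner knows only
the cardinality, and let $\rho=1+\log|\mathcal R|$. For every $\xi\in(0,1]$,
after $\tO(SA\rho/\xi^2)$ reward-free episodes the following holds with
probability at least $1-2\delta$. Given any $r\in\mathcal R$, the learner
returns a policy $\pi$ with $J_r(\pi)\ge\mu V_r^*-\xi$, without further
interaction.
\end{theorem}

\begin{proof}
Run the algorithm with $\varepsilon=\xi^2/(64\rho)$ and collect one dataset.
Given $r$, solve \eqref{E:plan} on the new batches, with
\[
\lambda=\xi/8,\qquad c_j=r(j)+b_j,\qquad b_j=\frac{\rho L^3}{\lambda n_j}.
\]
Apply Lemma~\ref{L:loo} with $t=\rho L^3/5$, and take a union bound over pairs
and tasks. It is likely that every $p_j$ is $t$-accurate at the solution $V$ of
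every task. Then \eqref{E:offset} with $\alpha=\lambda$ gives, for $n_j>0$,
\[
\min\{1,\,r(j)+P_jV\}\le Q(j)\le r(j)+P_jV+2\lambda\Var_j(V)+2b_j .
\]
The left inequality also holds at open pairs. So $V$ is excessive. It also
dominates each value iterate for $r$ started from zero, and hence $V\ge V_r^*$.

Apply \eqref{E:tel} to the greedy policy $\pi$, stopped by the cut rule. No open
pair is played before the cut. Lemma~\ref{L:tel}, \eqref{E:cover} and
Theorem~\ref{T:main} give
\[
\mu V_r^*\le\mu V\le J_r(\pi)+4\lambda+\frac{2\rho\varepsilon}{\lambda}+\varepsilon
\le J_r(\pi)+\xi .\qedhere
\]
\end{proof}

Even one known task requires $\Omega(SA/\xi^2)$ episodes. This is the standard
contextual bandit bound (see \cite{zjd}), with bandit rewards encoded as
transitions to a rewarding state.

Two special cases relate Theorem~\ref{T:reward} to earlier work. In both,
rewards lie in $[0,1]$ at each step, $\zeta$ is the unnormalized accuracy, and
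$|\mathcal R|$ is polynomial.
\begin{itemize}
\item In a discounted CMP, the expected number of transitions is
$\tO(SA/((1-\gamma)^3\zeta^2))$ for all $\zeta\le1/(1-\gamma)$. This equals the
minimax rate for a known reward and a generative model \cite{azar}. Our
guarantee concerns the value from $\mu$.
\item An $H$-step time-inhomogeneous process is a terminating CMP with $HS$
states. It needs $\tO(H^3SA/\zeta^2)$ episodes for all $\zeta\le H$, without the
additional terms of \cite{li,ridel}.
\end{itemize}

\subsection{Number of Samples with an Arbitrary Policy Class}

Policy search is often restricted to a class in which dynamic programming is
unavailable. The compression applies there too, through trajectory synthesis as
in \cite{wang}.

\begin{theorem}\label{T:class}
Let $\Theta$ be a fixed finite set of policies, each with a return that is an
arbitrary $[0,1]$-valued function of the episode. For $\xi\in(0,1]$, all
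expected returns can be estimated within $\xi$, with probability at least
$1-2\delta$, from $\tO(SA(1+\log|\Theta|)/\xi^2)$ episodes. Data collection
depends on $\Theta$ only through its cardinality.
\end{theorem}

\begin{proof}
Run the algorithm with $\varepsilon=\xi^2/48$, and put
$m=\lceil2/\xi^2\rceil\le K$. Given a dataset and $\pi\in\Theta$, simulate $m$
episodes of $\pi$. Take the initial states from the dataset, and answer each
play of $j$ with the next unused entry of its list. With infinite lists, these
are exactly $m$ independent episodes. By Chebyshev's inequality, their average
return has error above $\xi$ with probability at most $1/8$.

Attach an independent coin of bias $\kappa_j$ to each simulated play of $j$. By
Theorem~\ref{T:main}, some coin lands heads with probability at most
$m\varepsilon$. Given that some $j$ is played more than $n_j$ times, some coin
lands heads with probability at least $1/2$, because
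$(1-\kappa_j)^{n_j+1}\le1/e$. So such an overflow has probability at most
$2m\varepsilon\le1/8$.

Allowing for the unlikely event that the dataset is too short, one dataset gives
a $\xi$-accurate estimate with probability at least $2/3$. Take the median over
$O(\log(|\Theta|/\delta))$ independent datasets, and apply a union bound over
$\Theta$.
\end{proof}

\section{Conclusion}

The policy space of an unknown terminating process can be compressed to
$\tO(SA)$ policies, at the worst-case optimal R\'enyi threshold up to a
logarithm, from $\widetilde\Theta(SA/\varepsilon)$ episodes. The length of the
episodes plays no role in this count. Up to logarithms, exploring before the
reward is known then has the same minimax cost as solving a contextual bandit.

The results have three limits. We did not analyze the cost of solving
\eqref{E:plan}. We did not determine the cost of approximating the best
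threshold of each instance, which is superlinear in $S$ by
Proposition~\ref{P:small}(b). Finally, a process with a hard deadline of $H$
steps fits our model only by adding the time to the state, so for that protocol
our bounds do depend on $H$.

\end{document}
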